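\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Sym}{\mathrm{Sym}}
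\newcommand{\eps}{\epsilon}
\newcommand{\ty}{\tilde y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tight SQ Bounds for Robustly Learning\\ Real-valued Multi-index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how the Statistical Query (SQ) complexity of learning Gaussian Multi-Index Models (MIMs) depends on the dimension $d$. For classes that require conditional moments of degree $m$, Diakonikolas, Iakovidis, Kane and Ren gave a robust learner using about $d^m$ samples, and an SQ lower bound corresponding to at most $d^{m/2}$ samples. We show that this lower bound can be squared for every Lipschitz class. For fixed $m$ and fixed index dimension $K$, extra label noise of mean square $O(1/d)$ forces any learner that makes $Q$ queries to use tolerance $O(\log Q/d)^{m/2}$. We give a matching algorithm for all query budgets from polynomial to exponential. The lower bound is explicit in $K$ and $m$, and stays nontrivial for $K$ up to a constant fraction of $d$.

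For clean or nearly clean labels, the degree $m$ does not determine the answer. We give the exact exponent in terms of partial traces of the conditional moments. For example, take a single-index model of generative exponent $k$ and corrupt its labels at rate $d^{-\gamma}$, where $2\gamma$ is not an integer. With polynomially many queries, the optimal tolerance is $\widetilde\Theta(d^{-\rho/2})$ for $\rho=\max\{\lfloor k/2\rfloor+1,\,k-\lfloor2\gamma\rfloor\}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Multi-index models describe labels that are driven by a few unknown linear combinations of many features~\cite{Li91}. With Gaussian features, they are a standard setting for asking how much data an efficient algorithm needs in order to find low-dimensional structure.

\begin{definition}[Multi-Index Model]
A \emph{$K$-MIM} is a function $x\mapsto f(U^\top x)$ on $\R^d$, where $U\in\R^{d\times K}$ has orthonormal columns. We call $f:\R^K\to\R$ its \emph{link}, and the column space $W$ of $U$ its \emph{hidden subspace}.
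\end{definition}

A \emph{labeled distribution} $D$ is the law of a pair $(x,y)\in\R^d\times\R$ in which $x\sim\cN_d$ is standard Gaussian and $\E[y^2]<\infty$. We write $x_V$ and $W_V$ for the projections of a vector and of a subspace onto a subspace $V$. For a hypothesis $h$, a subspace $V$ and a set of links $\cC$, let
\[
\err_D(h)=\E[(y-h(x))^2],\qquad \err_D(V)=\E[\Var(y\mid x_V)],\qquad \opt_\cC(D)=\inf_{f\in\cC,\,U}\err_D(f\circ U^\top).
\]

\begin{definition}[SQ Algorithm~\cite{Kea98}]
A \emph{$(Q,\tau)$-algorithm}, where $Q\ge2$, adaptively chooses at most $Q$ measurable queries $q:\R^d\times\R\to[0,1]$. For each one it receives a number within the \emph{tolerance} $\tau$ of $\E_D[q]$. It solves a task if it succeeds with probability at least $2/3$ against every valid way of answering.
\end{definition}

Answering a query takes about $1/\tau^2$ samples, so $1/\tau^2$ plays the role of the sample size.

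Diakonikolas, Iakovidis, Kane and Ren~\cite{DIKR25} showed that robust learning of MIMs is governed by one integer $m$: the degree of the conditional moments needed to reveal a new relevant direction. Their learner uses about $d^m$ samples, and their SQ lower bound corresponds to at most $d^{m/2}$. They point out this quadratic gap at the end of their Appendix D.1, and propose to close it by improving the algorithm. We show that within the SQ model the gap closes from the other side.

\subsection{Our Results}\label{sec:results}

Let $\bH_j$ be the normalized Hermite tensor of order $j$, and let $\tr^a$ contract $a$ pairs of indices of a symmetric tensor. The tensor $\bH_j(x_{V^\perp})$ is always formed inside $V^\perp$.

\begin{definition}[Conditional Moments and Their Traces]\label{def:types}
A \emph{type} is a pair of integers $(\ell,a)$ with $\ell\ge1$ and $a\ge0$. Given $D$ and $V$, the conditional moment of this type is the order-$\ell$ tensor
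\[
\Gamma_{\ell,a}=\E\big[\tr^a\,\bH_{\ell+2a}(x_{V^\perp})\;\big|\;x_V,y\big].
\]
We say that $V$ \emph{blocks} a set of types $\cP$ if $\Gamma_{\ell,a}=0$ almost surely for all $(\ell,a)\in\cP$. We say that $D$ \emph{matches $m$ moments relative to $V$} if $V$ blocks $(1,0),\dots,(m,0)$.
\end{definition}

The last notion is the moment condition of~\cite[Theorem 1.10]{DIKR25}. By that theorem, for $c\in(0,1)$, beating the error $\err_D(V)$ takes tolerance $d^{-(1-c)m/4}$ or $2^{d^{\Omega(c)}}$ queries. Our first result starts from the same condition and adds a small amount of label noise.

\begin{theorem}[Squared SQ Lower Bound]\label{thm:squared}
There is an absolute constant $C$ such that the following holds. Let $D$ be a labeled distribution on $\R^d\times\R$ that matches $m\ge0$ moments relative to a subspace $V$ with $\dim V\le d/2$. Let $f:\R^K\to\R$ be $L$-Lipschitz. If
\[
\tau\ \ge\ \bigg(\frac{C\big(\log Q+\sqrt{m(m+K)}\,\big)}{d}\bigg)^{(m+1)/2},
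\]
then no $(Q,\tau)$-algorithm achieves error below $(1-200/d)\,\err_D(V)$ on all labeled distributions $D'$ that have the same label marginal as $D$ and satisfy
\[
\opt_{\{f\}}(D')^{1/2}\le\opt_{\{f\}}(D)^{1/2}+2L\sqrt{K/d}.
\]
\end{theorem}

For fixed $K,m$ and $Q=\poly(d)$, the sample size rises from $d^{(1-c)m/2}$ to $\widetilde\Omega(d^{m+1})$. No tail condition on the labels is needed. For fixed $m$ and $L$, the tolerance and the added noise tend to zero whenever $K=o(d)$ and $\log Q=o(d)$. By comparison, the explicit tolerance in~\cite[Appendix C.1]{DIKR25}, which involves no added noise, exceeds $1$ once $K\ge d^{1/3}$.

For fixed $K$ and $m$, Theorem~\ref{thm:squared} is tight in the tolerance, in the query budget and in the error.

\begin{theorem}[Tight Bound for Agnostic Learning]\label{thm:agnostic}
Let $\cC\subset L^2(\cN_K)$ be a compact set of $L$-Lipschitz links with $\E[f^4]\le M$, and let $\zeta\ge0$. Let $e_m$ be the supremum of $\err_D(V)$ over labeled distributions $D$ on $\R^{2K}\times\R$ with $\E[y^4]\le M$ and $\opt_\cC(D)\le\zeta$, and over subspaces $V$ relative to which $D$ matches $m$ moments.

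Suppose that $e_m<\alpha<e_{m-1}$ for some $m\ge1$. Consider the task of achieving error at most $\alpha$ on all labeled distributions on $\R^d\times\R$ with $\E[y^4]\le M$ and $\opt_\cC^{1/2}\le\sqrt\zeta+2L\sqrt{K/d}$. There is a constant $C$, independent of $d$ and $Q$, such that for all large $d$ and all $d^C\le Q\le2^d$:
\begin{enumerate}[nosep]
\item The task is solved in time $\poly(Q)$ by a $(Q,\tau)$-algorithm with $\tau=(\log Q/d)^{m/2}/\log^Cd$.
\item The task is not solved by any $(Q,\tau)$-algorithm with $\tau\ge C(\log Q/d)^{m/2}$.
\end{enumerate}
\end{theorem}

The numbers $e_m$ are nonincreasing and satisfy $e_m\le(\sqrt\zeta+L/\sqrt{m+1})^2$; see Appendix~\ref{app:apps}. So the theorem covers every target error in $(\zeta,e_0)$ other than the $e_m$ themselves.

We next ask what happens when there is less noise.

\begin{definition}[Link Families and Instances]\label{def:family}
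A \emph{link family} $\cA$ is a set of labeled distributions on $\R^K\times\R$ that is closed under weak limits and has $\E[y^4]$ uniformly bounded. A labeled distribution on $\R^d\times\R$ is an \emph{instance} of $\cA$ if the law of $(U^\top x,y)$ lies in $\cA$ for some $U$. The instance is \emph{oblivious} if, in addition, $y$ is independent of $x$ given $U^\top x$.
\end{definition}

Oblivious instances include clean labels and independent noise. To \emph{corrupt the labels at rate $\eta$} is to replace $y$, with probability $\eta$, by a draw from an arbitrary distribution that may depend on $x$.

\begin{theorem}[Tight Bound for Clean and Nearly Clean Labels]\label{thm:clean}
Fix a link family $\cA$, a number $\beta\in[0,1)$, and $\gamma\in(0,\infty]$ with $2\gamma$ not an integer. Call a type \emph{available} if $a<2\gamma$, and let its \emph{cost} be $a+(1-\beta)\ell$. Let $e_{\le\rho}$ be the supremum of $\err_D(V)$ over oblivious instances $D$ on $\R^{2K}\times\R$ and subspaces $V$ that block all available types of cost at most $\rho$. Define $e_{<\rho}$ in the same way, using cost less than $\rho$.

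Suppose that $e_{\le\rho}<\alpha<e_{<\rho}$. Consider the task of achieving error at most $\alpha$ on every oblivious instance on $\R^d\times\R$, given SQ access to it after its labels are corrupted at rate $d^{-\gamma}$. With $\poly(d)\,2^{O(d^\beta)}$ queries, the largest tolerance that solves the task is $\widetilde\Theta(d^{-\rho/2})$.
\end{theorem}

Here $\gamma=\infty$ means no corruption, and $\widetilde\Theta$ hides powers of $\log d$. We give two applications. For $K=1$, the \emph{generative exponent}~\cite{DPLB24} of a pair $(z,y)$ is the least $k\ge1$ with $\E[\bH_k(z)\mid y]\ne0$.

\begin{corollary}[Single-Index Models]\label{cor:sim}
Let $(z,y)$ have generative exponent $k$ and $\E[y^4]<\infty$. Let $\E[\Var(y\mid z)]<\alpha<\Var(y)$, and let $\gamma$ be as above. With $\poly(d)$ queries and labels corrupted at rate $d^{-\gamma}$, the largest tolerance that achieves error $\alpha$ is $\widetilde\Theta(d^{-\rho/2})$, where
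\[
\rho=\max\{\lfloor k/2\rfloor+1,\ k-\lfloor2\gamma\rfloor\}.
\]
Suppose instead that the noise is measured in square loss, around an $L$-Lipschitz link $y=f(z)$ with $k\ge3$. Then noise $\opt\le4L^2/d$ forces tolerance $\widetilde O(d^{-k/2})$, while for each fixed $\delta>0$, noise $\opt\le d^{-1-\delta}$ allows tolerance $\widetilde\Omega(d^{-(k-1)/2})$.
\end{corollary}

Thus each factor of $\sqrt d$ in the corruption rate costs a factor of $d$ in sample size, between $d^{\lfloor k/2\rfloor+1}$ and $d^k$. The second part shows that the power of $d$ in the noise of Theorem~\ref{thm:squared} is optimal. Some models need no noise at all.

\begin{corollary}[A Noiseless Example]\label{cor:example}
Fix $k\ge2$ and $\alpha\in(0,1)$, and let $f(z)=\mathrm{sign}\,\mathrm{Re}\big((z_1+iz_2)^k\big)$. For $d^{C}\le Q\le2^d$, with $C=C(k,\alpha)$, the largest tolerance with which $Q$ queries learn this $2$-MIM to error $\alpha$ from clean labels is $\widetilde\Theta\big((\log Q/d)^{k/2}\big)$. Moreover, tolerance $d^{-k/4}$ requires $2^{\Omega(\sqrt d)}$ queries.
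\end{corollary}

This link has generative leap $k$, so the polynomial-time estimator of~\cite{DLB25} recovers its hidden subspace from $O(d^{k/2})$ samples. Our lower bounds are therefore specific to the SQ model. They do not rule out the $d^{\lceil m/2\rceil}$-sample algorithm proposed in~\cite{DIKR25}. They show that, for $m\ge2$, no efficient SQ algorithm can match it.

Our upper bounds are for fixed $K$ and $m$, and their constants come from a compactness argument. We do not know whether the term $\sqrt{mK}$ in Theorem~\ref{thm:squared} is needed.

\subsection{Technical Overview}

\paragraph{General Algorithm.}
As in~\cite{DIKZ25,DIKR25}, we grow a subspace $V$ by adding directions found in conditional moments. It suffices to know each moment tensor on rank-one arguments. We split the coordinates into blocks of size $t\approx\log Q$ and query a net in each block. A unit vector is a combination of net points with total weight $O(\sqrt{d/t})$. Hence each free index costs a factor $\sqrt{t/d}$ in tolerance, while each contracted pair costs only $d^{-1/2}$. Type $(\ell,a)$ can therefore be used at tolerance $d^{-a/2}(t/d)^{\ell/2}$.

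\paragraph{SQ Lower Bound.}
We rotate $V^\perp$ at random and expand the query in spherical harmonics. The contribution of degree $\ell$ is a matrix coefficient of the orthogonal group. Comparing with a Gaussian matrix shows that, except with probability $e^{-t}$, it is at most $O(t/d)^{\ell/2}$ times the correlation between the label and the harmonics of degree $\ell$. Degrees above $3t$ are handled together by Chebyshev's inequality. The argument needs no truncation and no bound on a $\chi^2$-divergence, and it does not depend on $K$.

\paragraph{The Role of Noise.}
A moment of degree $\ell+2a$ is visible in spherical degree $\ell$ through the norm of $x$, with correlation $d^{-a/2}$. A signal this weak is easy to erase. For Theorem~\ref{thm:squared} we resample the norm of $x_{V^\perp}$ after the label is drawn. This moves $x_W$ by $O(\sqrt{K/d})$ and, for fixed $K$, lowers the correlation to $d^{-a}$. For Theorem~\ref{thm:clean} we cancel the signal of each unavailable type directly.

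\subsection{Related Work}

SQ lower bounds from moment matching originate in~\cite{DKS17}. The assumption of finite $\chi^2$-divergence was removed in~\cite{DKRS23}, and~\cite{DIKR25} extended that result to labeled distributions. The sample size $d^{k/2}$ for single-index models is from~\cite{DPLB24}. It was extended to MIMs, with a low-degree lower bound, in~\cite{DLB25}. Partial-trace estimators appear in~\cite{HSSS16,DPLB24}.

Dudeja and Hsu~\cite{DH21} used hypercontractivity to show that the SQ sample complexity of tensor PCA depends on the symmetries of the spike, and can exceed that of spectral algorithms. The two extreme exponents of Corollary~\ref{cor:sim} have counterparts there. The authors of~\cite{DLB25} remark that a similar mismatch should be expected for MIMs.

\paragraph{Comparison with~\cite{JKMS25,LM26}.}
These are the closest works. Joshi, Koubbi, Misiakiewicz and Srebro~\cite{JKMS25} analyzed single-index models through spherical harmonics. They found the conversion from Hermite degree to spherical degree described above, and observed that discarding the norm of $x$ makes learning more expensive. Latourelle-Vigeant and Misiakiewicz~\cite{LM26} extended the harmonic approach to MIMs. We use all of these ideas.

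The SQ bounds of those works are second-moment bounds on $Q/\tau^2$, which they read as a running time. A bound $Q/\tau^2\ge d^\rho$ places no restriction on the tolerance once $Q\ge d^\rho$. We bound the tolerance itself for up to exponentially many queries, match it with an SQ algorithm, and determine the effect of adversarial labels. The comparison of Haar and Gaussian matrices through the polar decomposition goes back to Marcus and Pisier~\cite{MP81}. A Gaussian coupling was used to prove hypercontractivity on the orthogonal group in~\cite{EKLM24}.

\section{General SQ Algorithm}\label{sec:alg}

Both upper bounds follow from the next proposition. Norms of tensors and matrices are Frobenius norms. In this section, constants may depend on everything except $d$ and $t$.

\begin{proposition}[Learning from a Set of Types]\label{prop:alg}
Let $\cA$ be a link family, let $\cP$ be a finite nonempty set of types, and let $a^*$ be the largest $a$ occurring in $\cP$. Let $\cD$ be the set of oblivious instances of $\cA$. If $a^*=0$, we also allow $\cD$ to be the set of all instances. Let $e$ be the supremum of $\err_D(V)$ over $D\in\cD$ on $\R^{2K}\times\R$ and subspaces $V$ that block $\cP$. Fix $\eps>0$ and $\gamma>a^*/2$.

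There is a constant $C$ such that the following holds for all large $d$ and all integers $1\le t\le d$. Let $(x,y)\sim D\in\cD$, and suppose that queries are answered for a pair $(x,y')$ with
\[
\Pr[y'\ne y]\le d^{-\gamma}\qquad\text{or}\qquad\|y'-y\|_2\le d^{-\gamma}.
\]
Then \textbf{LearnByTraces} uses $(d2^t)^C$ time and queries, with tolerance $\min_{(\ell,a)\in\cP}d^{-a/2}(t/d)^{\ell/2}/\log^Cd$, and returns $h$ with $\err_D(h)\le e+\eps$.
\end{proposition}

For a function $\varphi$ of $(x_V,y)$, put $S_{\ell,a}(\varphi)=\E_D[\varphi\;\tr^a\bH_{\ell+2a}(x_{V^\perp})]$. By Bessel's inequality, $\E[\varphi\,\bH_{\ell+2a}(x_{V^\perp})]$ has norm at most $\|\varphi\|_2$. For an oblivious instance this tensor is supported on $W_{V^\perp}$, which has dimension at most $K$. So for both choices of $\cD$, and all $(\ell,a)\in\cP$,
\begin{equation}\label{eq:bessel}
\|S_{\ell,a}(\varphi)\|\le K^{a/2}\|\varphi\|_2 .
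\end{equation}

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{LearnByTraces}

\textbf{Input:} SQ access, the set $\cP$, the integers $K$ and $t$, and a small constant $\sigma>0$.

\textbf{Output:} A hypothesis $h$.
\begin{enumerate}[nosep,leftmargin=*]
\item Set $V_0=\{0\}$ and $J=\lceil K/\sigma^2\rceil$.
\item For $j=0,\dots,J-1$, with $V=V_j$:
\begin{enumerate}[nosep]
\item Take a $\sigma$-net of the ball of radius $1/\sigma$ in $V\times\R$. The \emph{tests} are $\cos(\xi\cdot x+\omega y)$ and $\sin(\xi\cdot x+\omega y)$, for $(\xi,\omega)$ in the net.
\item For each test $\varphi$ and each $(\ell,a)\in\cP$, compute an estimate $\widehat S$ of $S_{\ell,a}(\varphi)$ by Lemma~\ref{lem:tensor}.
\item View each $\widehat S$ as a matrix with rows indexed by its first index. Let $E_j\subseteq V^\perp$ be the span of all their left singular vectors with singular value at least $\sigma$. Set $V_{j+1}=V_j\oplus E_j$.
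\end{enumerate}
\item Estimate and return the projection of $y$ onto the polynomials of degree at most $1/\sigma$ in $x_{V_J}$.
\end{enumerate}}}
\end{center}

\begin{lemma}[Estimating a Tensor]\label{lem:tensor}
Let $S$ be an order-$\ell$ tensor on a space of dimension at most $d$, and let $1\le t\le d$. There is a fixed list of $(d2^{O(t)})^\ell$ tuples of unit vectors with the following property. Given $\ip{S}{v_1\otimes\dots\otimes v_\ell}$ to within $\delta$ for each tuple, one can compute in polynomial time a tensor $\widehat S$ with $\|\widehat S\|\le\|S\|$ and
\[
|\ip{\widehat S-S}{v^{\otimes\ell}}|\le2\delta\,(8d/t)^{\ell/2}\qquad\text{whenever }\|v\|\le1 .
\]
\end{lemma}

\begin{proof}
Split an orthonormal basis into $b\le2d/t$ blocks of size at most $t$. In the span of each block, take a $1/2$-net of the unit sphere of size $2^{O(t)}$. The list consists of all $\ell$-tuples of net points. Let $\widehat S$ be the tensor of least norm that agrees with all the given values to within $\delta$. This is a convex quadratic program, and $S$ is feasible for it.

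By repeated approximation, a vector $v'$ in one block is a combination of net points whose coefficients have absolute sum at most $2\|v'\|$. By Cauchy--Schwarz, $v$ is such a combination with absolute sum at most $2\sqrt b$. Now expand $v^{\otimes\ell}$, and use that $\widehat S-S$ is at most $2\delta$ in absolute value on each tuple.
\end{proof}

\begin{lemma}[Approximate Blocking Suffices]\label{lem:compact}
There is a constant $\theta\in(0,1)$ such that the following holds for all $d\ge2K$. Let $D\in\cD$ have hidden subspace $W$, and let $V$ be a subspace. Suppose that
\[
\big|\ip{S_{\ell,a}(e^{i(\xi\cdot x+\omega y)})}{w^{\otimes\ell}}\big|\le\theta
\]
for all $(\ell,a)\in\cP$, all unit $w\in W$, and all $(\xi,\omega)\in V\times\R$ of norm at most $1/\theta$. Then some polynomial in $x_V$ of degree at most $1/\theta$ has error at most $e+\eps/2$.
\end{lemma}

\begin{proof}
We first reduce to $d=2K$. Choose $W_V\subseteq V'\subseteq V$ and $W_{V^\perp}\subseteq Z'\subseteq V^\perp$ with $\dim V'+\dim Z'=2K$. Then $W\subseteq V'\oplus Z'$, and the law of $(x_{V'\oplus Z'},y)$ lies in $\cD$. For $\xi\in V'$, the quantities in the hypothesis are the same for this law. When $a=0$, this holds because $\ip{\bH_\ell(x_{V^\perp})}{w^{\otimes\ell}}$ depends only on $w_{V^\perp}\cdot x$. For oblivious instances, it holds because the Hermite moments are supported on $W_{V^\perp}$.

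So let $d=2K$, and rotate so that $U$ is fixed. Suppose that there are counterexamples $(D_i,V_i)$ for a sequence $\theta_i\to0$. Along a subsequence, $V_i\to V$ and $D_i\to D$ weakly, and $D\in\cD$ because $\cA$ is closed. The integrands in the hypothesis are continuous in $x$, $y$, $\xi$ and the subspace, and are bounded by a fixed polynomial in $\|x\|$. By uniform integrability, the limiting quantities vanish for all $(\xi,\omega)\in V\times\R$. By uniqueness of the Fourier transform and polarization, the restriction of $\Gamma_{\ell,a}$ to $W_{V^\perp}$ vanishes almost surely, for each $(\ell,a)\in\cP$.

Replace the component of $x$ orthogonal to $V+W$ by a fresh Gaussian. This has no effect on an oblivious instance. For both choices of $\cD$, the result lies in $\cD$ and has the same value of $\err(V)$, and now $V$ blocks $\cP$. Hence $\err_D(V)\le e$.

Since polynomials are dense in Gaussian $L^2$, some polynomial $g$ has $\E_D[(y-g(x_V))^2]<e+\eps/2$. By the fourth moment bound, $\E_{D_i}[(y-g(x_{V_i}))^2]$ converges to this quantity. For large $i$ this is a contradiction.
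\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
We analyze the estimates, the choice of a good round, and the final regression.

\emph{The estimates.} Fix a test $\varphi$ and a type, let $S=S_{\ell,a}(\varphi)$, and let $S'$ be the same tensor with $y'$ in place of $y$. For a unit tensor $T$, the polynomial $p_T=\ip{T}{\tr^a\bH_{\ell+2a}(x_{V^\perp})}$ has $\|p_T\|_2\le d^{a/2}$. Also
\[
\ip{S'-S}{T}=\E\big[(\varphi(x_V,y')-\varphi(x_V,y))\,p_T\big].
\]
If $\|y'-y\|_2\le d^{-\gamma}$, this is at most $d^{a/2-\gamma}/\sigma$. If $\Pr[y'\ne y]\le d^{-\gamma}$, then H\"older's inequality and hypercontractivity bound it by $O_p(d^{a/2-\gamma(1-1/p)})$ for every $p\ge2$. In both cases $\|S'-S\|=o(1)$.

Clipping $p_T$ at $\pm d^{a/2}\log^{\ell+2a}d$ changes $\E[\varphi\,p_T]$ by $d^{-\omega(1)}$, again by hypercontractivity. So for large $C$, one query gives $\ip{S'}{T}$ to within $o((t/d)^{\ell/2})$. Put $C_0=K^{a^*/2}+1$. By Lemma~\ref{lem:tensor} and \eqref{eq:bessel},
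\[
\|\widehat S\|\le C_0,\qquad|\ip{\widehat S-S}{v^{\otimes\ell}}|\le\sigma\quad\text{for }\|v\|\le1 .
\]
Each $\widehat S$ contributes at most $C_0^2/\sigma^2$ directions. By induction, $\dim V_j$ and the number of tests are bounded independently of $d$ and $t$. This gives the stated time and number of queries.

\emph{A good round.} The spaces $E_j$ are mutually orthogonal, so their projection matrices satisfy $\sum_j\|\Pi_{E_j}U\|^2\le K$. Hence in some round $j$, every unit $w\in W$ has $\|w_{E_j}\|\le\sigma$. In that round each estimate satisfies
\[
|\ip{\widehat S}{w^{\otimes\ell}}|\le C_0\|w_{E_j}\|+\sigma,\qquad\text{so}\qquad|\ip{S}{w^{\otimes\ell}}|\le(C_0+2)\sigma .
\]
Moving $(\xi,\omega)$ to a nearest net point changes a test by $O(\sigma)$ in $L^2(D)$, with a constant that does not depend on $\sigma$. By \eqref{eq:bessel}, if $\sigma\le\theta$ is small enough, then $V_j$ satisfies the hypothesis of Lemma~\ref{lem:compact}.

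\emph{Regression.} Since $V_j\subseteq V_J$, the projection in Step 3 has error at most $e+\eps/2$. It has a bounded number of coefficients $\E_D[y\,p]$ in an orthonormal Hermite basis. Clipping both $y$ and $p$ at a large constant changes each coefficient by an arbitrarily small amount. The clipped product is bounded and Lipschitz in $y$, so replacing $y$ by $y'$ changes its mean by $o(1)$. One query per coefficient therefore gives error at most $e+\eps$.
\end{proof}

\section{SQ Lower Bounds for MIMs}\label{sec:lb}

Fix a subspace $V$ with $n=\dim V^\perp\ge3$. Write $x_{V^\perp}=ru$, where $r\sim\chi_n$ and $u$ is a unit vector, and put $\ty=(x_V,y)$. For an orthogonal map $O$ of $V^\perp$, let $D^O$ be the law of $(x_V+rOu,\,y)$.

Let $\cH_\ell$ be the space of traceless symmetric tensors of order $\ell$ on $V^\perp$, and let $N_\ell$ be its dimension. Let $\bY_\ell(u)\in\cH_\ell$ be the traceless part of $u^{\otimes\ell}$, scaled so that its coordinates in an orthonormal basis of $\cH_\ell$ are orthonormal spherical harmonics. For $\ell\ge1$, define
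\[
\lambda_\ell(D)=\sup_\psi\big\|\E_D[\psi(r,\ty)\,\bY_\ell(u)^\top]\big\|,
\]
where $\psi$ takes values in the unit ball of $\cH_\ell$. To prove $\lambda_\ell(D)\le\lambda$, it suffices to find a probability measure $\mu$ such that
\begin{equation}\label{eq:scalar}
|\E_D[\psi(r,\ty)\,\ip{T}{\bY_\ell(u)}]|\le\lambda\,\|\psi\|_{L^2(\mu)}
\end{equation}
for all bounded scalar $\psi$ and all unit $T\in\cH_\ell$. Indeed, one applies \eqref{eq:scalar} to each coordinate of a vector-valued $\psi$ and sums the squares.

\subsection{Queries under a Random Rotation}

\begin{proposition}[Concentration of a Query]\label{prop:conc}
Let $D$ be any labeled distribution, let $q$ be a query, and let $t\ge s\ge1$ be integers. Put $G(O)=\E_{D^O}[q]$. With probability at least $1-e^{-t}$ over a Haar-random $O$,
\[
|G(O)-\E_O[G]|\le\Delta_{s,t}(D):=\sum_{\ell=1}^{s-1}\lambda_\ell(D)\Big(\frac{450\,t}{n}\Big)^{\ell/2}+\Big(\frac{450\,t}{n}\Big)^{s/2}.
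\]
\end{proposition}

The proof uses the following moment bound.

\begin{lemma}[Moments of Matrix Coefficients]\label{lem:hyper}
For $\ell\ge1$, $M\in\cH_\ell\otimes\cH_\ell$ and $p\ge2$,
\[
\big\|\ip{M}{O^{\otimes\ell}}\big\|_p\le(3p\ell/n)^{\ell/2}\,\|M\| .
\]
\end{lemma}

\begin{proof}
Let $X$ be an $n\times n$ standard Gaussian matrix, and put $F(X)=\ip{M}{X^{\otimes\ell}}$. As a polynomial in $n^2$ variables, $F$ has a symmetric and traceless coefficient tensor of norm $\|M\|$. By Fact~\ref{fact:hermite}, $\|F\|_2=\sqrt{\ell!}\,\|M\|$ and $\|F\|_p\le(p\ell)^{\ell/2}\|M\|$.

Write $X=OP$ with $P=(X^\top X)^{1/2}$. Then $O$ is Haar-distributed and independent of $P$. The operator $\E[P^{\otimes\ell}]$ preserves symmetric tensors and commutes with the orthogonal group. By Fact~\ref{fact:sphere} and Schur's lemma, it acts on $\cH_\ell$ as a scalar $c_\ell$. Hence $\E[F(X)\mid O]=c_\ell\ip{M}{O^{\otimes\ell}}$. By Jensen's inequality, it remains to show that $c_\ell\ge(n/3)^{\ell/2}$.

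For $v=(1,i,0,\dots,0)/\sqrt2$, the tensor $v^{\otimes\ell}$ is a unit vector in the complexification of $\cH_\ell$. Since $v^*Pv\ge0$,
\[
c_\ell=\E[(v^*Pv)^\ell]\ge\E[v^*Pv]^\ell=(\E[\tr P]/n)^\ell .
\]
Finally, $\E[\tr P^2]=n^2$ and $\E[\tr P^4]=n^2(2n+1)\le3n^3$. H\"older's inequality gives
\[
\E[\tr P]\ge\E[\tr P^2]^{3/2}\big/\E[\tr P^4]^{1/2}\ge n\sqrt{n/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conc}]
Put $\theta=50t/n$. We may assume that $\theta<1/9$, since otherwise $\Delta_{s,t}\ge1$. For each $(r,\ty)$, expand the query on the sphere as
\[
q=\sum_{\ell\ge0}\ip{\psi_\ell(r,\ty)}{\bY_\ell(u)},\qquad\sum_\ell\|\psi_\ell(r,\ty)\|^2\le1 .
\]
The vector $Ou$ is uniform and independent of $(r,\ty)$. So by Jensen's inequality, the following series converges in $L^2$ of Haar measure:
\[
G=\sum_{\ell\ge0}G_\ell,\qquad G_\ell(O)=\ip{M_\ell}{O^{\otimes\ell}},\qquad M_\ell=\E_D[\psi_\ell\,\bY_\ell(u)^\top].
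\]
By definition, $\|M_\ell\|\le\lambda_\ell(D)$. Since $u$ is uniform under $D$, Bessel's inequality also gives $\sum_\ell\|M_\ell\|^2\le\sum_\ell\E\|\psi_\ell\|^2\le1$. By Fact~\ref{fact:sphere}, the $G_\ell$ are orthogonal, $G_0=\E_O[G]$, and $\|G_\ell\|_2^2=\|M_\ell\|^2/N_\ell$.

For $1\le\ell\le3t$, apply Lemma~\ref{lem:hyper} with $p=6t/\ell$. By Markov's inequality, except with probability $e^{-3t}$,
\[
|G_\ell|\le e^{\ell/2}(18t/n)^{\ell/2}\|M_\ell\|\le\theta^{\ell/2}\|M_\ell\| .
\]
The sum of the terms with $\ell>3t$ has second moment at most $1/N_{3t}\le(3t/n)^{3t}$. Except with probability $e^{-2t}$, its absolute value is at most $e^t(3t/n)^{3t/2}\le\theta^{s/2}$.

The total failure probability is $3te^{-3t}+e^{-2t}\le e^{-t}$. On the remaining event, the terms with $\ell\ge s$ contribute at most $3\theta^{s/2}\le(9\theta)^{s/2}$.
\end{proof}

Next we pass from queries to learning. The queried distribution $D'$ may differ from the distribution $D$ on which the error is measured.

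\begin{lemma}[Hardness of Learning]\label{lem:learning}
Let $D$ and $D'$ be labeled distributions, let $s\ge1$, and put $t=\max\{s,\lceil\ln(100Q)\rceil\}$. Suppose that $\tau\ge\min\{1,\Delta_{s,t}(D')\}$. For every $(Q,\tau)$-algorithm, there are an orthogonal map $O$ and valid answers for $(D')^O$ such that, with probability at least $0.98$, its output $h$ satisfies
\[
\err_{D^O}(h)\ge(1-100/n)\,\E_D[\Var(y\mid x_V,r)].
\]
\end{lemma}

\begin{proof}
Take $O$ at random. Answer each query with $\E_O\E_{(D')^O}[q]$ whenever this is valid, and truthfully otherwise. Fix the random bits of the algorithm, and consider the run in which all answers are of the first kind. Its queries and its output $h$ do not depend on $O$. By Proposition~\ref{prop:conc}, this is the actual run with probability at least $0.99$.

We may assume that $h\in L^2$. Let $g_0=\E_D[y\mid x_V,r]$, $g_1=\E_D[y\mid x]-g_0$ and $v=\E_D[(y-g_0)^2]$, so that $\|g_1\|_2^2\le v$. Write $h-g_0=c\,\bar h$ with $\|\bar h\|_2=1$. Then
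\[
\err_{D^O}(h)=v+c^2-2c\,\ip{\bar h\circ O}{g_1}\ \ge\ v-\ip{\bar h\circ O}{g_1}^2 .
\]
Let $\bar h_\ell$ and $g_{1,\ell}$ be the components of spherical degree $\ell$ in $u$, and note that $g_{1,0}=0$. By Fact~\ref{fact:sphere} and Cauchy--Schwarz,
\[
\E_O\big[\ip{\bar h\circ O}{g_1}^2\big]\le\sum_{\ell\ge1}\|\bar h_\ell\|_2^2\,\|g_{1,\ell}\|_2^2/N_\ell\le v/n .
\]
By Markov's inequality, the claimed error bound holds for this $h$ with probability at least $0.99$. Averaging over the random bits and then fixing $O$ completes the proof.
\end{proof}

\subsection{From Hermite Moments to Spherical Harmonics}

In the rest of this section we work with labeled distributions such that
\begin{equation}\label{eq:ci}
\text{$\ty$ is independent of $x_{V^\perp}$ given $z=x_Z$, for some $Z\subseteq V^\perp$ with $\dim Z\le K$.}
\end{equation}
Oblivious instances satisfy this with $Z=W_{V^\perp}$.

Fact~\ref{fact:radial} gives, for each $\ell$, an orthonormal basis $(R_{\ell,a})_{a\ge0}$ of $L^2(\chi_n)$ and numbers $\kappa_{\ell,a}$ such that
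\begin{equation}\label{eq:radial}
R_{\ell,a}(r)\,\ip{T}{\bY_\ell(u)}=\kappa_{\ell,a}^{-1/2}\,\ip{T}{\tr^a\bH_{\ell+2a}(ru)}\qquad(T\in\cH_\ell).
\end{equation}
For fixed $\ell$ and $a$, we have $\kappa_{\ell,a}=\Theta(n^a)$. Given $\ell\ge1$ and a unit $T\in\cH_\ell$, write
\[
Y=\ip{T}{\bY_\ell(u)},\qquad F_a(z)=\E[R_{\ell,a}(r)\,Y\mid z].
\]
By \eqref{eq:radial} and Fact~\ref{fact:hermite}, $F_a=\kappa_{\ell,a}^{-1/2}\ip{T_Z\otimes I_Z^{\otimes a}}{\bH_{\ell+2a}(z)}$, where $T_Z$ is the restriction of $T$ to $Z$. Thus the $F_a$ are orthogonal. By \eqref{eq:ci},
\begin{equation}\label{eq:Fa}
\E[F_a(z)\mid\ty]=\kappa_{\ell,a}^{-1/2}\,\ip{T}{\Gamma_{\ell,a}} .
\end{equation}
Jensen's inequality gives $\|F_a\|_2\le1$. Since $\|T_Z\|\le1$, parts (a) and (b) of Fact~\ref{fact:radial} give
\begin{equation}\label{eq:pi}
\|F_a\|_2^2\le\prod_{i=1}^a\pi_i,\quad\text{where}\quad
\pi_i=\frac{(\ell+2i)(\ell+2i+K-2)}{2i\,(n+2\ell+2i-2)}=\frac{K+2\ell+2i-2+\frac{\ell(\ell+K-2)}{2i}}{n+2\ell+2i-2}.
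\end{equation}

\subsection{Proof of Theorem~\ref{thm:squared}}

We may assume that $d\ge200$, as the theorem is vacuous otherwise. Recall that $n\ge d/2$.

\paragraph{The hard distribution.}
Let $f(U^\top x)$ attain $\opt_{\{f\}}(D)$, and let $W$ be its hidden subspace. Replace the component of $x$ orthogonal to $V+W$ by a fresh Gaussian. This preserves the law of $(x_{V+W},y)$ and, by Fact~\ref{fact:hermite}, the moment condition. So we may assume \eqref{eq:ci}.

Let $r'\sim\chi_n$ be independent of $(x,y)$, put $x'=x_V+r'u$, and let $D'$ be the law of $(x',y)$. Then $x'\sim\cN_d$, and the label marginal is unchanged. Since $\Var(r)\le1$,
\[
\E\big[(f(U^\top x')-f(U^\top x))^2\big]\le L^2\,\E[(r-r')^2]\;\E\|u_W\|^2\le2L^2K/n\le4L^2K/d .
\]
By the triangle inequality, every $(D')^O$ satisfies the condition on $\opt$ in the theorem. Also $\E[\Var(y\mid x_V,r')]=\err_D(V)$. We apply Lemma~\ref{lem:learning} with $s=m+1$ and with both distributions equal to $D'$.

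Put $B=t+\sqrt{m(m+K)}$, so that $B=O\big(\log Q+\sqrt{m(m+K)}\big)$. If $B>n/450$, then $\tau\ge1$ for large $C$ and we are done. Otherwise $m\le n/4$, and it remains to show that $\Delta_{m+1,t}(D')\le O(B/n)^{(m+1)/2}$.

\paragraph{The low spherical degrees.}
Fix $1\le\ell\le m$, and put $j=\lceil(m+1-\ell)/2\rceil\le m$. Since $r'$ is independent of $(u,\ty)$, we can average it out. So in \eqref{eq:scalar} we need only consider functions $\psi$ of $\ty$ alone.

Expand the constant function as $1=\sum_ab_aR_{\ell,a}$ in $L^2(\chi_n)$. By \eqref{eq:ci},
\[
\E[\psi(\ty)\,Y]=\sum_{a\ge0}b_a\,\E[\psi(\ty)F_a(z)] .
\]
If $a<j$, then $\ell+2a\le m$. Hence $\Gamma_{\ell,a}=\tr^a\Gamma_{\ell+2a,0}=0$, and the term vanishes by \eqref{eq:Fa}. As the $F_a$ are orthogonal,
\begin{equation}\label{eq:lambda}
\lambda_\ell(D')^2\le\Big(\sum_{a\ge j}b_a^2\Big)\cdot\sup_{a\ge j}\|F_a\|_2^2 .
\end{equation}

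For the first factor we use Fact~\ref{fact:radial}(d), together with $(\ell/2)_j\le m^j$ and $m^j/j!\le e^m$:
\[
\sum_{a\ge j}b_a^2\le\frac{(\ell/2)_j^2}{j!}\Big(\frac4n\Big)^j\le e^m\Big(\frac{4m}{n}\Big)^j .
\]
The second factor is at most $2^{O(m)}((m+K)/n)^j$. If $m+K>n/8$, this follows from $\|F_a\|_2\le1$. Otherwise, the second formula in \eqref{eq:pi} shows that $\pi_i\le1$ for $i\ge m$, so it suffices to treat $j\le a\le m$. For these $a$, the first formula gives
\[
\prod_{i=1}^a\pi_i\le\prod_{i=1}^a\frac{3m}{2i}\cdot\frac{3(m+K)}{n}\le e^{3m/2}\Big(\frac{3(m+K)}{n}\Big)^j .
\]

Substituting into \eqref{eq:lambda}, we get
\[
\lambda_\ell(D')\le2^{O(m)}(B/n)^j\le2^{O(m)}(B/n)^{(m+1-\ell)/2}.
\]
Since $t\le B$, each of the $m+1$ terms of $\Delta_{m+1,t}(D')$ is at most $2^{O(m+1)}(B/n)^{(m+1)/2}$. All implied constants are absolute, so the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:clean}}

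The upper bound is Proposition~\ref{prop:alg}, with $t=\lceil d^\beta\rceil$ and with $\cP$ the finite set of available types of cost at most $\rho$. For the lower bound the learner sees the true norm $r$, so we need the following lemma.

\begin{lemma}[Correlations Involving the Norm]\label{lem:expansion}
Assume \eqref{eq:ci}. Fix $K$, $\ell\ge1$ and $j\ge0$, and let $n$ be large.
\begin{enumerate}[nosep,label=(\alph*)]
\item We have $\sum_{a\ge j}\|F_a\|_2^2=O(n^{-j})$.
\item Let $\psi(r,\ty)$ be bounded, and let $\psi_a(\ty)$ be its coefficients in the basis $(R_{\ell,a})_a$. Then $\E_D[\psi Y]=\sum_{a}\E[\psi_a(\ty)F_a(z)]$.
\item We have $\E[\Var(y\mid x_V,r)]\ge(1-1/\lfloor n/K\rfloor)\,\err_D(V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:pi}, $\pi_i\le(c+i-1)/(n/2+i-1)$ for a constant $c=c(K,\ell)$. The resulting series telescopes:
\[
\sum_{a\ge j}\frac{(c)_a}{(n/2)_a}=\frac{(c)_j}{(n/2)_j}\cdot\frac{n/2+j-1}{n/2-c-1}=O(n^{-j}).
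\]

(b) By (a), the series $\Phi(z,r)=\sum_aF_a(z)R_{\ell,a}(r)$ converges in $L^2$ of the product of the laws of $z$ and $r$. For bounded $g_1$ and $g_2$, expanding $g_2$ in the basis shows that $\E[g_1(z)g_2(r)Y]$ is the integral of $g_1g_2\Phi$ against this product measure. So $\Phi$ is the density of the signed measure $A\mapsto\E[Y\,\mathbf 1\{(z,r)\in A\}]$. By \eqref{eq:ci},
\[
\E_D[\psi Y]=\E_{z,\ty}\int\psi(r,\ty)\,\Phi(z,r)\,d\chi_n(r).
\]
By Cauchy--Schwarz we may integrate term by term.

(c) Let $\nu=\E[y\mid x]-\E[y\mid x_V]$. It is a function of $(x_V,z)$ with mean zero given $x_V$, and $\|\nu\|_2^2\le\err_D(V)$. Rotate $Z$ to $\lfloor n/K\rfloor$ mutually orthogonal positions in $V^\perp$. The corresponding copies of $\nu$ are orthogonal, and all have the same conditional expectation given $(x_V,r)$. Applying Jensen's inequality to their average gives
\[
\err_D(V)-\E[\Var(y\mid x_V,r)]=\big\|\E[\nu\mid x_V,r]\big\|_2^2\le\|\nu\|_2^2/\lfloor n/K\rfloor.\qedhere
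\]
\end{proof}

Since $\alpha<e_{<\rho}$, there are an oblivious instance $D$ on $\R^{2K}\times\R$ and a subspace $V$ with $\err_D(V)>\alpha$, such that $V$ blocks all available types of cost less than $\rho$. Pad $D$ to dimension $d$ with independent Gaussian coordinates. This does not change the tensors $\Gamma_{\ell,a}$, and now $n=d-O(1)$.

\paragraph{The corruption.}
Let $\eta=d^{-\gamma}$, and let $\mathcal R$ be the finite set of unavailable types of cost less than $\rho$. Let $D_0$ be the labeled distribution in which $\ty$ has its law under $D$ and is independent of $x_{V^\perp}$. Define
\[
g=\sum_{(\ell,a)\in\mathcal R}\kappa_{\ell,a}^{-1/2}\,R_{\ell,a}(r)\,\ip{\Gamma_{\ell,a}(\ty)}{\bY_\ell(u)} .
\]
If $\mathcal R$ is empty, then $g=0$ and the truncation below has no effect.

Since $\E[\Gamma_{\ell,a}\mid x_V]=0$, we have $\E_{D_0}[g\mid x]=0$. For fixed $\ty$, the function $g$ is a polynomial of bounded degree in $x_{V^\perp}$, with $L^2$ norm at most $\sum_{\mathcal R}\kappa_{\ell,a}^{-1/2}\|\Gamma_{\ell,a}\|$. Each $\Gamma_{\ell,a}$ is a conditional expectation of a fixed polynomial in $z$, so its moments are bounded independently of $d$. Hypercontractivity therefore gives, for every fixed $p$,
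\[
\|g\|_{L^p(D_0)}=O_p\big(d^{-\lceil2\gamma\rceil/2}\big).
\]
As $2\gamma$ is not an integer, this is smaller than $\eta$ by a fixed power of $d$. Put
\[
\hat g=g\,\mathbf 1\{|g|\le\eta/2\}-\E_{D_0}\big[g\,\mathbf 1\{|g|\le\eta/2\}\;\big|\;x\big].
\]
Then $|\hat g|\le\eta$, $\E_{D_0}[\hat g\mid x]=0$, and $\|\hat g-g\|_{L^2(D_0)}=d^{-\omega(1)}$. By the first two properties,
\[
D'=(1-\eta)D+\big(\eta-(1-\eta)\hat g\big)D_0
\]
is a labeled distribution, obtained from $D$ by corrupting its labels at rate $\eta$.

\paragraph{The remaining signal.}
Let $s=\lceil\rho/(1-\beta)\rceil$. Fix $1\le\ell<s$, and put $j=\lceil\rho-(1-\beta)\ell\rceil$. For bounded $\psi(r,\ty)$ we have $\E_{D_0}[\psi Y]=0$. By orthonormality and \eqref{eq:Fa},
\[
\E_{D_0}[g\,\psi Y]=\sum_{a:\,(\ell,a)\in\mathcal R}\E[\psi_aF_a].
\]
The types $(\ell,a)$ with $a<j$ are exactly those of cost less than $\rho$. Each of them is either blocked or in $\mathcal R$. By parts (b) and (a) of Lemma~\ref{lem:expansion},
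\[
\big|\E_D[\psi Y]-\E_{D_0}[g\,\psi Y]\big|=\Big|\sum_{a\ge j}\E[\psi_aF_a]\Big|\le O(n^{-j/2})\,\|\psi\|_{L^2(D_0)} .
\]
Sum the squares over the coordinates of a vector-valued $\psi$, as in \eqref{eq:scalar}. By Bessel's inequality, replacing $g$ by $\hat g$ changes the resulting norm by at most $\|\hat g-g\|_{L^2(D_0)}$. Hence $\lambda_\ell(D')=O(d^{-j/2})$.

For $Q=\poly(d)2^{O(d^\beta)}$ we have $t=O(d^\beta\log d)$. Since $j+(1-\beta)\ell\ge\rho$ and $(1-\beta)s\ge\rho$, every term of $\Delta_{s,t}(D')$ is $\widetilde O(d^{-\rho/2})$. By Lemma~\ref{lem:learning} and Lemma~\ref{lem:expansion}(c), any larger tolerance leaves error at least $(1-o(1))\err_D(V)>\alpha$ on some $D^O$. \qed

\appendix
\section*{Appendix}

\paragraph{Organization.}
Appendix~\ref{app:prelims} states the classical facts used above. Appendix~\ref{app:apps} derives Theorem~\ref{thm:agnostic} and the two corollaries.

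\section{Preliminaries}\label{app:prelims}

We write $(c)_j=c(c+1)\cdots(c+j-1)$, and $\Sym$ denotes symmetrization of a tensor. See~\cite{OD14} for Hermite analysis and~\cite{DX14} for spherical harmonics and Laguerre polynomials.

\begin{fact}[Hermite Tensors]\label{fact:hermite}
Let $\phi$ be the standard Gaussian density, and let $\bH_j=(-1)^j\nabla^j\phi/(\sqrt{j!}\,\phi)$.
\begin{enumerate}[nosep,label=(\alph*)]
\item For symmetric $T$, the function $\ip{T}{\bH_j}$ has $L^2$ norm $\|T\|$. Functions of different orders are orthogonal.
\item If $T$ is also traceless, then $\ip{T}{\bH_j(x)}=\ip{T}{x^{\otimes j}}/\sqrt{j!}$.
\item For a subspace $Z$, we have $\E[\bH_j(x)\mid x_Z]=\bH_j(x_Z)$, where the right side is formed inside $Z$.
\item (Hypercontractivity.) A polynomial $g$ of degree at most $j$ satisfies $\|g\|_p\le(p-1)^{j/2}\|g\|_2$ for $p\ge2$.
\end{enumerate}
\end{fact}

\begin{fact}[Spherical Harmonics]\label{fact:sphere}
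Let $n\ge3$.
\begin{enumerate}[nosep,label=(\alph*)]
\item The coordinates of the $\bY_\ell$, $\ell\ge0$, form an orthonormal basis of $L^2$ of the sphere, and $\bY_\ell(Ou)=O^{\otimes\ell}\bY_\ell(u)$.
\item The $\cH_\ell$ are inequivalent, absolutely irreducible representations of the orthogonal group. The symmetric tensors of order $\ell$ contain one copy of each of $\cH_\ell,\cH_{\ell-2},\dots$
\item (Schur orthogonality.) For $M_\ell\in\cH_\ell\otimes\cH_\ell$, the functions $\ip{M_\ell}{O^{\otimes\ell}}$ are orthogonal under Haar measure, with second moments $\|M_\ell\|^2/N_\ell$.
\item For $\ell\ge1$, $N_\ell=\binom{n+\ell-2}{\ell}+\binom{n+\ell-3}{\ell-1}$. In particular, $N_\ell$ is increasing, $N_1=n$, and $N_\ell\ge(n/\ell)^\ell$.
\end{enumerate}
\end{fact}

\begin{fact}[Traces and Radial Functions]\label{fact:radial}\leavevmode
\begin{enumerate}[nosep,label=(\alph*)]
\item For $T\in\cH_\ell$, we have $\|\Sym(T\otimes I^{\otimes a})\|^2=\kappa_{\ell,a}\|T\|^2$, where
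\[
\kappa_{\ell,a}=\prod_{i=1}^a\frac{2i\,(n+2\ell+2i-2)}{(\ell+2i)(\ell+2i-1)} .
\]
\item For a symmetric tensor $B$ of order $j-2$ in dimension at most $K$, we have $\|\Sym(B\otimes I)\|^2\le\frac{j+K-2}{j-1}\|B\|^2$.
\item Identity \eqref{eq:radial} holds with $R_{\ell,a}(r)$ a multiple of $r^\ell L_a^{(n/2+\ell-1)}(r^2/2)$, where $L_a^{(\cdot)}$ is the Laguerre polynomial. For each $\ell$, these functions form an orthonormal basis of $L^2(\chi_n)$.
\item The coefficients $b_a=\E[R_{\ell,a}(r)]$ satisfy $\sum_{a\ge j}b_a^2\le\frac{(\ell/2)_j^2}{j!}(4/n)^j$ for $j\le n/4$.
\end{enumerate}
\end{fact}

\begin{proof}
Identify a symmetric tensor $T$ of order $j$ with the polynomial $\ip{T}{x^{\otimes j}}$, and give that polynomial the squared norm $j!\,\|T\|^2$. Then multiplication by $\|x\|^2$ is adjoint to the Laplacian $\nabla^2$. For a harmonic form $h$ of degree $\ell$ in $k$ variables,
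\[
\nabla^2(\|x\|^{2i}h)=2i\,(k+2\ell+2i-2)\,\|x\|^{2i-2}h .
\]
With $k=n$, this gives (a). With $j=\ell+2i$, the eigenvalue equals $j(j+k-2)-\ell(\ell+k-2)\le j(j+k-2)$. Every form is an orthogonal sum of terms $\|x\|^{2i-2}h$, so this gives (b).

Part (c) follows from the classical identity
\[
e^{-\nabla^2/2}(\|x\|^{2a}h)=(-2)^aa!\,L_a^{(n/2+\ell-1)}(\|x\|^2/2)\,h,
\]
together with (a) for the normalization and the completeness of the Laguerre polynomials.

For (d), put $c=n/2+\ell$. The Laguerre integrals
\[
\int_0^\infty v^{c-\ell/2-1}L_a^{(c-1)}(v)\,e^{-v}dv=\Gamma(c-\ell/2)\frac{(\ell/2)_a}{a!},\qquad
\int_0^\infty v^{c-1}L_a^{(c-1)}(v)^2e^{-v}dv=\Gamma(c)\frac{(c)_a}{a!}
\]
give $b_a^2=\frac{\Gamma(c-\ell/2)^2}{\Gamma(c)\Gamma(n/2)}\cdot\frac{(\ell/2)_a^2}{a!\,(c)_a}$. Gauss's formula for ${}_2F_1(\ell/2+j,\ell/2+j;c+j;1)$ then gives
\[
\sum_{a\ge j}\binom aj b_a^2=\frac{(\ell/2)_j^2}{j!}\cdot\frac{\Gamma(n/2-j)}{\Gamma(n/2)}\le\frac{(\ell/2)_j^2}{j!}\Big(\frac4n\Big)^j.\qedhere
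\]
\end{proof}

\section{Applications}\label{app:apps}

\subsection{Agnostic Learning: Proof of Theorem~\ref{thm:agnostic}}

\paragraph{Lower bound.}
Choose $D$ and $V$ in the definition of $e_{m-1}$ with $\err_D(V)>\alpha$. Pad $D$ to dimension $d$, and apply Theorem~\ref{thm:squared} with $m-1$ matched moments and with an optimal link $f\in\cC$. The hard distributions keep the label marginal, so they satisfy $\E[y^4]\le M$.

\paragraph{Upper bound.}
Let $\cA$ consist of the labeled distributions on $\R^K\times\R$ with $\E[y^4]\le M$ and $\min_{f\in\cC}\E[(y-f(z))^2]\le\zeta$. It is closed under weak limits, since $\cC$ is compact and its members are continuous. For the set of all instances of $\cA$ and $\cP=\{(1,0),\dots,(m,0)\}$, the number $e$ of Proposition~\ref{prop:alg} is $e_m$.

Let $(x,y')$ be the input, and let $F$ be an optimal MIM for it. If $\|y'-F\|_2\le\sqrt\zeta$, put $y=y'$. Otherwise put $y=F+\sqrt\zeta\,(y'-F)/\|y'-F\|_2$. Since $y$ is a convex combination of $F$ and $y'$, we have $\E[y^4]\le M$. So $(x,y)$ is an instance of $\cA$, and $\|y'-y\|_2\le2L\sqrt{K/d}$.

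Apply Proposition~\ref{prop:alg} with $\gamma=1/4$, with $\eps=(\alpha-e_m)/2$, and with $t$ a small constant multiple of $\log Q$. The errors of the output on $y$ and on $y'$ differ by $o(1)$. \qed

\medskip
We also verify the bound on $e_m$ stated after the theorem. If $D$ matches $m$ moments relative to $V$, then $y-\E[y\mid x_V]$ is orthogonal to all functions of $x_V$ and to all polynomials of degree at most $m$. Let $F^{\le m}$ be the degree-$m$ Hermite truncation of an optimal MIM $F$. Since $\E\|\nabla F\|^2\le L^2$, we have $\|F-F^{\le m}\|_2\le L/\sqrt{m+1}$. Therefore
\[
\err_D(V)=\E\big[(y-\E[y\mid x_V])(y-F^{\le m})\big]\le\err_D(V)^{1/2}\big(\sqrt\zeta+L/\sqrt{m+1}\big).
\]

\subsection{Single-Index Models: Proof of Corollary~\ref{cor:sim}}

We apply Theorem~\ref{thm:clean} with $\beta=0$ to the family consisting of the law of $(z,y)$. An available type with $\ell+2a\ge k$ has cost $\ell+a\ge k-\lfloor2\gamma\rfloor$, and also $\ell+a\ge(k+1)/2$. So its cost is at least $\rho$. Thus $V=\{0\}$ blocks all available types of cost less than $\rho$, and $e_{<\rho}=\Var(y)$.

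Conversely, let $w$ be the hidden direction, and choose a bounded $\varphi$ with $c=\E[\varphi(y)\bH_k(z)]\ne0$. For any type with $\ell+2a=k$ and any $V$,
\[
\E[\varphi(y)\,\Gamma_{\ell,a}]=c\,\|w_{V^\perp}\|^{2a}\,w_{V^\perp}^{\otimes\ell}.
\]
So a subspace that blocks such a type contains $w$, and has error $\E[\Var(y\mid z)]$. The type with $a=k-\rho$ and $\ell=2\rho-k$ is available and has cost $\rho$. Hence $e_{\le\rho}=\E[\Var(y\mid z)]$, which proves the first part.

For the second part, the lower bound is Theorem~\ref{thm:squared} with $K=1$, $m=k-1$ and $V=\{0\}$. The upper bound is Proposition~\ref{prop:alg} with $\cP=\{(k-2,1)\}$, $t=1$ and $\gamma=(1+\delta)/2$. \qed

\subsection{The Noiseless Example: Proof of Corollary~\ref{cor:example}}

Take $V=\{0\}$. The label is a uniform sign, so $\Gamma_{\ell,a}=y\,\tr^a\E[y\,\bH_{\ell+2a}(z)]$. The link changes sign under rotation by $\pi/k$. So does the binary form of degree $\ell$ associated with the tensor $\tr^a\E[y\,\bH_{\ell+2a}(z)]$. On the unit circle, this form therefore contains only frequencies that are odd multiples of $k$, and it vanishes if $\ell<k$.

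By \eqref{eq:Fa} and Lemma~\ref{lem:expansion}(b), $\lambda_\ell(D)=0$ for $1\le\ell<k$. By Lemma~\ref{lem:learning} with $s=k$ and Lemma~\ref{lem:expansion}(c), error $\alpha$ requires $\tau\le O_k(\log Q/d)^{k/2}$. For $\tau=d^{-k/4}$, this gives $\log Q=\Omega_k(\sqrt d)$.

For the upper bound, suppose that $V$ blocks $(1,0),\dots,(k,0)$. Then
\[
\E[y\,\bH_{k-\ell}(x_V)\otimes\bH_\ell(x_{V^\perp})]=0\qquad\text{for }1\le\ell\le k,
\]
so $\E[y\,\bH_k(x)]$ is supported on $V$. By the frequency argument above, this tensor corresponds to a harmonic form of degree $k$ on the plane $W$. The form is nonzero, because $\E[y\,\mathrm{Re}((z_1+iz_2)^k)]>0$. A nonzero harmonic form of degree $k\ge2$ is not a function of one real linear form, so $W\subseteq V$. Thus $e=0$ in Proposition~\ref{prop:alg}, which we apply with $t$ a small constant multiple of $\log Q$. \qed

\end{document}
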